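# Asking Without Looking: Learning What an Agent Can Execute When Predicate Classifiers Cannot Be Trusted

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that a black-box planning agent can be interrogated without trusting any description of the states it reaches. We assume a simulator that can start in any symbolic state and correctly reports how many steps of a plan were executed. We also assume one known state in which each action applies. The predicate classifiers may adversarially misread $t$ atoms of every final state, and $t$ may cover the whole state.

Consider a lifted STRIPS agent with $m$ schemas, each having at most $r$ parameters (bound to distinct objects), $N$ atoms over those parameters, and $k$ precondition literals. We determine exactly which plans it can execute from which states using at most

$$3mN+m^2(r+1)^r\sum_{i\le t}\binom ki$$

queries, whatever the number of objects. For ground agents with $t,k\ge2$ and $m\ge 2k^2$, the second term is optimal up to a factor $O(\sqrt k)$. For ground agents with fixed $k\ge2$, we also characterize the known dependency graphs of conditional effects that permit polynomially many queries under arbitrary misreadings. For fixed $k$, we also obtain a polynomial query bound for approximating finite-horizon success probabilities under independent stochastic effects.

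## 1 Introduction

People who depend on an autonomous system need to find out what it can do, usually without access to its code. Verma, Marpally, and Srivastava (2021) showed how to do this by asking questions. Their assessment module gives the agent a start state and a plan. It learns how far the plan got and which state resulted, and assembles the answers into a STRIPS model in the user's vocabulary.

The two parts of an answer differ in reliability. Consider a warehouse supervisor assessing a packing robot in a simulator. The simulator knows whether the robot carried out an instruction. Whether a carton ended up sealed is decided by a classifier looking at an image. That classifier may fail on exactly the scenes that one action produces, in which case repeating the experiment repeats the error. Verma et al. leave noisy state detection open, and more broadly ask what minimal requirements make assessment possible.

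We show that trustworthy perception is not required for learning what an agent can execute. The agent's preconditions can serve as sensors. The difficulty is that a relevant precondition may be many steps away, behind actions whose effects are also unknown. We therefore learn plans from the end backwards, using the start state to stand in for the part not yet understood. Under the simulator assumptions in the abstract, this gives four results.

1. **Lifted STRIPS (Sec. 3).** Executability is learned exactly, without counterexamples. With bounded arity and arbitrary misreadings, $O(mN+2^km^2)$ queries suffice.
2. **Optimality (Sec. 4).** One misread atom per state can be handled with $O(mN)$ queries. With two, ground agents can require $\Omega(m^2)$ queries even when $k=2$ and $mN=O(m^{3/2})$.
3. **Conditional effects (Sec. 5.1).** Take ground agents with fixed $k\ge2$, a known dependency graph on $n$ atoms, and arbitrary misreadings. Polynomially many queries suffice exactly when every atom has $O(\log n)$ ancestors.
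4. **Stochastic effects (Sec. 5.2).** For ground agents with fixed $k$ and independently updated variables, polynomially many queries approximate the success probability of every plan up to a given length, from every state.

These are bounds on queries. Theorem 2 gives polynomial-time variants for plans supplied by the user.

## 2 Related Work

The guarantees of Verma, Marpally, and Srivastava (2021) rely on correctly observed states. So do the causal analysis of Verma and Srivastava (2021) and the stochastic extension of Verma, Karia, and Srivastava (2023). Mourão et al. (2012) learn from noisy traces, and Kikaj et al. (2026) from partially observed images. Amir and Chang (2008) and Le, Juba, and Stern (2024) give guarantees when observations are missing but not false. We know of no earlier query bound for adversarially misread states.

LOCM (Cresswell, McCluskey, and West 2013) and SIFT (Gösgens, Jansen, and Geffner 2025) learn from action traces alone. SIFT assumes that every effect changes the state, and is complete given a sufficient set of traces. Núñez-Molina, Gómez, and Geffner (2025) train transformers to recognize executable traces. In contrast, we assume control of the start state, choose the experiments, and bound their number.

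The closest idea is the value injection query of Angluin et al. (2009a,b). There a learner fixes wires of a circuit, sees only its output, and builds tests that expose inner gates. That learner can intervene at any depth. Ours can intervene only before the first action, and must be correct on all plans built from the same unknown actions.

We use several established tools:

- causal links (McAllester and Rosenblitt 1991) and three-valued execution (Son and Baral 2001);
- conservative models (Stern and Juba 2017) and learners that know what they know (Li, Littman, and Walsh 2008);
- the standard lower-bound argument of Angluin (1988) and binary search along a word (Rivest and Schapire 1993);
- the simulation lemma (Kearns and Singh 2002) and elimination of models through low rank (Jiang et al. 2017; Sun et al. 2019).

The last two papers follow the real system to a state and then evaluate the hypothesis there. We follow the hypothesis first and the real system afterwards, which requires no observation of the state.

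## 3 The Interrogation Task with Unreliable Readings

**Agent models.** The agent has $m$ action schemas with at most $r$ parameters each and no constants. Their headers and the predicates are known. At most $N$ atoms can be formed over the parameters of one schema. A ground action binds the parameters to distinct objects from a finite set. Ground agents are the case $r=0$.

Schema $a$ has a precondition $pre(a)$, a partial truth assignment to at most $k$ of its atoms. Let $post(a)$ consist of its effects together with the precondition literals that no effect overrides. Executing $a$ overwrites the state with $post(a)$, and every atom of $pre(a)$ occurs in $post(a)$.

The *entry* of $a$ at an atom is the value that $post(a)$ gives it, or *keep* if there is none. A ground action is known to keep every atom that mentions an object outside its arguments. We identify its other atoms with the corresponding atoms of its schema.

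**Form of queries.** A query is a state $s$ and a plan $\pi$. The response gives the length of the longest prefix of $\pi$ executable from $s$, and a *reading* of the resulting state. The length is correct. The reading is wrong on at most $t$ atoms, chosen adversarially. The bounds $k$ and $t$ are known, and $t=\infty$ is allowed. Write

$$B(k,t)=\sum_{i\le t}\binom ki\le 2^k.$$

For each schema we are given a *witness*: a ground instance and a symbolic state in which it applies. If preconditions are positive, the all-true state serves. In general, witnesses can be found with $\lceil k2^k\ln 2N\rceil$ extra queries per schema (Lemma 1).

**What can be learned.** When readings are arbitrary, two agents that execute the same plans can give identical responses. The following goal is then the strongest attainable.

**Definition 1.** For $H\in\{1,2,\dots,\infty\}$, two models are *$H$-equivalent* if, from every state, they execute the same plans of length at most $H$.

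A conjunctive goal that the simulator can check reliably may be counted as an action without effects. Equivalence then also covers which plans achieve that goal.

### 3.1 Solving the Interrogation Task

**Example 1.** A carton passes $h$ stations in order. At station $i$ the robot chooses $a_{i,0}$ or $a_{i,1}$, each of which requires $z_{i-1}$ and replaces it by $z_i$. Shipping requires $z_h$ and *sealed*. The classifier always reports *sealed* as false and makes no other error.

Suppose that either every choice breaks the seal, or exactly one choice per station preserves it. From the fixed start $\{z_0,\textit{sealed}\}$, each query tests at most one of the $2^h$ possibilities of the second kind. If start states can be chosen, we test the last station alone, then the last two, and so on. This takes $O(h)$ queries.

To generalize this, call a plan *feasible* if it is executable from some state. Consider a precondition literal of step $j$ in $\pi=\alpha_1\cdots\alpha_h$. Its *source* is the latest earlier step whose $post$ mentions its atom. The literal is *open* if it has no source. Let $L_j$ be the set of open literals of step $j$, and let $open(\pi)=\bigcup_jL_j$.

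The learner maintains a table in which each entry is either known or unknown.

**Definition 2.** A plan is *certified* if the following holds for each precondition literal of each step. Scanning the earlier steps backwards, the entries at its atom are known to be *keep* until the scan reaches either the start of the plan or a known value that agrees with the literal.

The table defines a *cautious model*. In it, an unknown entry makes the atom's value unknown, and an unknown value satisfies no precondition. If preconditions are positive, treating unknown entries as delete effects gives an ordinary STRIPS model that executes the same plans.

A failure shows only that one of several literals was falsified. We record such information as follows. A *link* $\lambda=(a,b,\sigma)$ consists of two schemas and a partial injection $\sigma$ from the parameters of $b$ to those of $a$. There are at most $m^2(r+1)^r$ links. Ground actions $\alpha,\beta$ determine a link $\lambda(\alpha,\beta)$ through their shared objects.

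Let $K_\lambda$ contain the literals of $pre(b)$ whose parameters all lie in the domain of $\sigma$, renamed by $\sigma$. Let $C_\lambda\subseteq K_\lambda$ contain those that $post(a)$ contradicts. The learner keeps a list $\mathcal C_\lambda$ of candidates for $C_\lambda$.

### 3.2 Query Generation

For an action $\alpha$ and a consistent set $L$ of literals, let $s(\alpha,L)$ be a state satisfying $pre(\alpha)$ and every literal of $L$ whose atom does not occur in $pre(\alpha)$. After $\alpha$ is executed there, the false literals of $L$ are exactly those that $post(\alpha)$ contradicts.

**Definition 3.** Let $\pi=\alpha_1\cdots\alpha_h$ be certified. The plan $\alpha\pi$ is a *probe* if:

1. it is not certified;
2. no known entry of $\alpha$ contradicts $open(\pi)$; and
3. for every $j$, some candidate in $\mathcal C_{\lambda(\alpha,\alpha_j)}$ is disjoint from $L_j$.

Whether $\alpha\pi$ is a probe or is certified depends on $\pi$ only through the pairs $(\alpha_j,L_j)$ with $L_j\ne\emptyset$. These pairs can be updated when a certified plan is extended at the front. Finding a probe is therefore a search in a finite graph. The graph can be exponentially large, and for $H=\infty$ we claim no polynomial bound on plan length.

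**Algorithm 1: Backward Interrogation**

1. For each schema, flip the atoms of its witness one at a time. The flips that block the action identify $pre(a)$. Mark all entries unknown.
2. For each link $\lambda=(a,b,\sigma)$, execute an instance $\alpha$ of $a$ from $s(\alpha,K_\lambda)$. Let $\mathcal C_\lambda$ contain all subsets of $K_\lambda$ within Hamming distance $t$ of the subset read as false.
3. While there is a probe $\alpha\pi$ of length at most $H$, run it from $s=s(\alpha,open(\pi))$.
   - If it fails at $\alpha_j$, delete from $\mathcal C_{\lambda(\alpha,\alpha_j)}$ every candidate disjoint from $L_j$.
   - If it succeeds, consider each $u\in open(\pi)$ whose entry in $\alpha$ is unknown. If the atom of $u$ occurs in $pre(\alpha)$, record that $\alpha$ makes $u$ true. Otherwise rerun $\alpha\pi$ with that atom flipped in $s$. Record that $\alpha$ makes $u$ true if the rerun succeeds, and *keep* if it fails.
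4. Return the preconditions and the table.

### 3.3 Correctness of Backward Interrogation

Complete proofs of all results appear in Appendix A.

**Theorem 1.** Given witnesses, Algorithm 1 terminates after at most

$$3mN+m^2(r+1)^rB(k,t)$$

queries, each of length at most $H$. All returned preconditions and known entries are correct, and the cautious model is $H$-equivalent to the agent on the given objects. For $t\le1$, a variant uses $O(mN)$ queries.

*Proof sketch.* A successful probe fills an entry, and a failed probe deletes a candidate. A shortest feasible plan that is not certified would be a probe. ∎

The learned model also corrects the classifiers. If $\pi\pi'$ is executable from $s$ and has length at most $H$, then after $\pi$ the cautious model knows the true value of every atom in $open(\pi')$.

The search for probes can be avoided when the plans of interest are supplied.

**Theorem 2.** Assume witnesses are given.

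(a) Questions of the form "is $\pi$ executable from $s$?" can be answered without error, in time polynomial in the sizes of the question, the table, and the candidate lists. The total number of queries over all questions obeys the general bound of Theorem 1.

(b) Let $k$ and $t$ be unrestricted. Suppose we receive $\lceil(mN\ln2+\ln(1/\delta))/\varepsilon\rceil$ independent samples from a distribution over feasible plans, as action sequences only. In polynomial time and with at most $2mN$ queries, we obtain a cautious model that never accepts an execution the agent cannot perform. With probability at least $1-\delta$, it is correct from every start state on all but an $\varepsilon$ fraction of that distribution.

## 4 Optimality

**Theorem 3.** Let $2\le\tau\le\min(t,k)$ and $m\ge2k^2$. There is a family of ground STRIPS agents with $m$ actions, $N=O(k\sqrt m)$ atoms, and at most $k$ positive preconditions per action, for which finding a $(k+1)$-equivalent model with probability $2/3$ requires

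$$\frac13\left\lfloor \frac m4\right\rfloor^2\binom k\tau$$

queries in the worst case. This holds even if witnesses are given and the reading is a fixed, known function of the state.

*Proof sketch.* One action secretly spares $\tau$ preconditions of another, and the reading hides them. To notice this, a query must name both actions and repair exactly the other $k-\tau$ preconditions. ∎

For $k\ge4$ and $t\ge2$, take $\tau=\min(t,\lfloor k/2\rfloor)$. The ratio $B(k,t)/\binom k\tau$ is nondecreasing in $t$, so it is at most $2^k/\binom k{\lfloor k/2\rfloor}=O(\sqrt k)$. For $t\le k/3$ it is at most $2$, because successive binomial coefficients then grow by a factor of at least $2$.

Thus, for $r=0$ and in the range of Theorem 3, the second term of Theorem 1 is optimal up to $O(\sqrt k)$. It is optimal up to a constant when $k$ is fixed or $t\le k/3$.

## 5 Beyond STRIPS

In this section agents are ground, preconditions are conjunctions on at most $k$ variables, witnesses are given, and readings are arbitrary.

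### 5.1 Conditional Effects

Let there be $n$ Boolean atoms, and let each action apply a deterministic update to the state. A directed graph $G$ on the atoms is a *dependency graph* if, under every action, the new value of an atom depends only on its old value and those of its in-neighbors. Preconditions contribute no edges. Let $c$ be the largest number of ancestors of an atom, counting the atom itself. STRIPS has $c=1$.

**Theorem 4.**

(a) If $G$ is known, an $\infty$-equivalent model can be found with $mn+(2n+1)m^24^{kc}$ queries. If only $c$ is known, the bound holds with the second term multiplied by $(n+1)^{kc}$.

(b) For every $G$ with $n\ge3$, some family of agents with dependency graph $G$, at most $n$ actions, and $k=2$ requires $2^{c'}/3$ queries for success probability $2/3$. Here $c'=\min(c,\lfloor(n-1)/2\rfloor)$.

Hence, for fixed $k\ge2$, a class of known dependency graphs admits $\mathrm{poly}(m,n)$ queries if and only if $c=O(\log n)$ on that class.

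*Proof sketch.* For (a), start the agent at states along a wrong hypothesis's trajectory. Binary search finds a transition that is wrong on the ancestors of one precondition. For (b), conditional effects can compute a conjunction of many atoms without causing an intermediate failure. ∎

### 5.2 Stochastic Effects

Let there be $n$ variables with $q\ge2$ values each. A precondition prescribes the values of at most $k$ variables. The agent has *independent effects* if each action updates the variables independently, each through its own unknown $q\times q$ stochastic matrix. Let $V(s,\pi)$ be the probability that all of $\pi$ is executed from $s$.

**Theorem 5.** For an agent with independent effects and finite $H$, there is an algorithm that uses

$$\mathrm{poly}(m,n,q^k,H,1/\varepsilon,\log(1/\delta))$$

queries of length at most $H$. With probability at least $1-\delta$, it returns a model with independent effects whose success probability is within $\varepsilon$ of $V(s,\pi)$ for every state $s$ and every plan $\pi$ of length at most $H$.

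*Proof sketch.* For a fixed plan, success probability is a product over variables and can be estimated at all start states at once. A wrong model mispredicts the conditional probability of passing some step. That error is a linear test in dimension $q^k$, so few such errors can arise. ∎

Correlated effects can be handled if the user controls the simulator's randomness, as in Ng and Jordan (2000).

**Corollary 1.** Let the variables be Boolean, and let each action draw a set of unconditional effects from an arbitrary distribution. Suppose a query may specify the random string used at each step, and that the string determines the drawn set. Then $\mathrm{poly}(m,n,2^k,H,1/\varepsilon,\log(1/\delta))$ queries yield, with probability at least $1-\delta$, a predictor within $\varepsilon$ of $V(s,\pi)$ for all $s$ and all $|\pi|\le H$.

## 6 Conclusion

With control of the start state and a reliable report of where a plan stopped, the executable plans of a STRIPS agent can be identified however badly its states are perceived. For ground agents we determined the query cost of misperception nearly exactly. Open problems include closing the $\sqrt k$ gap and handling correlated stochastic effects without control of the simulator's randomness.

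## Ethics Statement

These guarantees concern executability in the simulator. A harmful side effect that never blocks an action or a checkable goal is invisible to the method. The results should therefore not be read as a general safety certificate.

## A Proofs

### A.1 STRIPS Upper Bounds

**Lemma 1.** For $k\ge1$, some set of at most $\lceil k2^k\ln 2N\rceil$ assignments to $N$ atoms contains a satisfying assignment for every consistent conjunction of at most $k$ literals.

*Proof.* That many uniform assignments all miss a given conjunction with probability less than $(2N)^{-k}$. There are at most $(2N)^k$ nonempty conjunctions. ∎

**Lemma 2.**

(i) The open literals of a plan have distinct atoms.

(ii) A plan is feasible if and only if every precondition literal that has a source agrees with the $post$ of that source.

(iii) From a state $s$, a feasible plan fails at the first step $j$ such that $s$ violates $L_j$, and succeeds if there is none.

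(iv) The plan $\alpha\pi$ is feasible if and only if $\pi$ is feasible and $post(\alpha)$ contradicts no literal of $open(\pi)$.

*Proof.* An atom in the precondition of a step also occurs in its $post$, so it cannot be open at a later step. This proves (i).

If step $j$ is reached, the atom of each of its precondition literals has the value given by its source, or its initial value if there is no source. By (i), some state satisfies all open literals. These two facts give (ii) and (iii).

Prepending $\alpha$ changes no existing source. It becomes the source of exactly those literals of $open(\pi)$ whose atoms occur in $post(\alpha)$. So (iv) follows from (ii). ∎

**Lemma 3.** Suppose all known entries are correct.

(i) A certified plan is feasible, and its sets $L_j$ can be computed from the table.

(ii) The cautious model executes $\pi$ from $s$ if and only if $\pi$ is certified and $s$ satisfies $open(\pi)$.

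(iii) The plan $\alpha\pi$ is certified if and only if $\pi$ is certified and, for each $u\in open(\pi)$, the entry of $\alpha$ at the atom of $u$ is known and does not contradict $u$.

*Proof.* A successful backward scan either finds the true source, which agrees with the literal, or establishes that there is no source. Lemma 2(ii) then gives (i). A literal is known to hold in the cautious execution exactly when its scan ends at a known agreeing value, or reaches a start state satisfying it. This gives (ii). Prepending $\alpha$ extends by one entry exactly those scans that reached the start, which gives (iii). ∎

**Proof of Theorem 1.** Step 1 is correct because preconditions are conjunctions. We maintain two invariants: every known entry is correct, and $C_\lambda\in\mathcal C_\lambda$ for every link.

In Step 2, the literals of $K_\lambda$ that are truly false after $\alpha$ form $C_\lambda$. The reading differs in at most $t$ places. So the invariants hold initially, and $|\mathcal C_\lambda|\le B(k,t)$.

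Consider a probe $\alpha\pi$. The action $\alpha$ applies in $s$, and afterwards the false literals of $open(\pi)$ are those that $post(\alpha)$ contradicts. The plan $\pi$ is feasible, so Lemma 2(iii) describes the rest of the run.

*The probe fails at $\alpha_j$.* Then $post(\alpha)$ contradicts a literal of $L_j$. That literal mentions only arguments of $\alpha$, so it belongs to $C_\lambda$ for $\lambda=\lambda(\alpha,\alpha_j)$. Hence $C_\lambda$ is not deleted. By condition 3 of Definition 3, some candidate is deleted.

*The probe succeeds.* Then for each $u\in open(\pi)$, the action $\alpha$ either makes $u$ true or keeps its atom. The second option is excluded for atoms of $pre(\alpha)$. For any other atom, flipping it leaves $\alpha$ applicable and affects no other open literal. The rerun therefore succeeds exactly when $\alpha$ makes $u$ true. So all recorded entries are correct. By conditions 1 and 2 and Lemma 3(iii), at least one entry is recorded.

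Step 1 uses at most $mN$ queries. There are at most $mN$ successful probes and at most $mN$ reruns. Each link accounts for one reading and at most $B(k,t)-1$ failed probes. The sum is the stated bound.

Suppose that at termination some feasible plan of length at most $H$ is not certified, and let $\alpha\pi$ be a shortest one. By Lemma 2(iv), $\pi$ is feasible, hence certified, and $post(\alpha)$ contradicts no literal of $open(\pi)$. The invariants now give conditions 2 and 3, so $\alpha\pi$ is a probe. This contradicts termination. Lemmas 2(iii) and 3 then give $H$-equivalence.

*The variant for $t\le1$.* For each schema, apply Lemma 1 with $k=3$ to the atoms outside its precondition. Execute the action from each of the resulting $O(\log 2N)$ states. Retain all choices of $post(a)$ that are within one error of every reading.

Two retained choices differ in at most two entries. Otherwise one of the start states would give them successors differing in three atoms, and these cannot both be within one error of the same reading.

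Fix a retained choice. At most $2N$ others differ from it in one entry. For those differing in two entries, the pairs of positions intersect pairwise and so form a star or a triangle. Each pair supports at most four choices. Thus $O(N)$ choices are retained.

Now omit Step 2, and replace condition 3 by the requirement that some retained choice contradicts no literal of $open(\pi)$. On failure, delete all such choices. The true choice is never deleted, so the argument above applies with $O(N)$ failed probes per schema. ∎

**Proof of Theorem 2.** (a) Run Steps 1 and 2 once. For each question, process the suffixes of the plan from shortest to longest, running each one that is a probe. A successful probe becomes certified.

If a probe fails, or a suffix is neither certified nor a probe, the invariants and Lemma 2(iv) show that this suffix is infeasible. Then so is the whole plan. Otherwise the whole plan becomes certified, and it remains to check whether $s$ satisfies its open literals. The count of entries and candidates is the same as before.

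(b) Run Step 1 and process each sampled plan in the same way, without candidate lists. Every suffix is feasible, so its first run is known to succeed and can be skipped. Only the at most $mN$ reruns remain. Soundness follows from Lemmas 2 and 3.

For the given agent, the set of certified plans is determined by which entries are known. There are at most $2^{mN}$ such sets, and the final one contains every sample. For $M$ samples, the probability that some such set of measure below $1-\varepsilon$ contains them all is at most $2^{mN}e^{-\varepsilon M}\le\delta$. The cautious model is correct on certified plans from every state. ∎

### A.2 The STRIPS Lower Bound

**Lemma 4.** Consider a deterministic base agent and $M$ alternatives, all with the same witnesses and none equivalent to the base. Suppose that, on every query, at most one alternative responds differently from the base. Then finding an equivalent model with probability $2/3$ requires at least $M/3$ queries.

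*Proof.* Run a learner that makes at most $Q$ queries against the base. Some alternative is distinguished by those queries with probability at most $Q/M$. Against that alternative, the learner returns a model equivalent to the base with probability at least $2/3-Q/M$. This must be at most $1/3$. ∎

**Proof of Theorem 3.** Let $g=\lfloor m/4\rfloor$. By Bertrand's postulate, choose a prime $\rho=O(\sqrt m)$ with $\rho\ge\max(k,\sqrt g)$. Choose distinct affine functions $f_1,\dots,f_g$ over $\mathbb F_\rho$. Any two agree on at most one of the points $1,\dots,k$.

The atoms are a counter $z_0,\dots,z_{k-\tau}$ and a grid $x_{c,y}$, with *column* $c\in\{1,\dots,k\}$ and $y\in\mathbb F_\rho$. The base agent has three kinds of actions.

- **Resets** $a_1,\dots,a_g$ have no precondition. They make $z_0$ true and all other atoms false.
- **Repairs**, one for each $0\le e<k-\tau$ and each column $c$, require $z_e$. They replace it by $z_{e+1}$ and make all of column $c$ true.
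- **Tests** $b_1,\dots,b_g$ have no effects. Test $b_j$ requires $x_{c,f_j(c)}$ for every $c$.

There are at most $2g+k^2\le m$ actions, and we pad with actions that do nothing. The all-true state is a witness for every action.

For $i,j\le g$ and a set $S$ of $\tau$ columns, alternative $(i,j,S)$ differs only in that $a_i$ makes $x_{c,f_j(c)}$ true for $c\in S$. It can execute $a_i$, then repairs of the columns outside $S$, then $b_j$. The base cannot execute this plan, which has length at most $k+1$.

Call a true grid atom *stray* if its column is not entirely true. If a state has at most $\tau$ stray atoms, the reading reports them as false. Everything else is read correctly. This fixed function makes at most $t$ errors.

Compare the base and an alternative on one query. Their states agree before the first reset. Afterwards the base has no stray atoms, and the alternative differs from it only by at most $\tau$ stray atoms. So the readings agree, as does the applicability of every action other than a test.

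The first test after a reset fails in the base, since at most $k-\tau$ columns have been repaired since the latest reset. For that test to succeed in alternative $(i,j,S)$, the latest reset must be $a_i$ and the unrepaired columns must be exactly $S$. The test's function must also agree with $f_j$ on $S$. Since $\tau\ge2$, the test must be $b_j$.

Each query therefore distinguishes at most one of the $g^2\binom k\tau$ alternatives, and Lemma 4 applies. ∎

### A.3 Conditional Effects

**Proof of Theorem 4.** (a) Learn the preconditions with $mn$ queries. A hypothesis consists of an admissible graph and updates that respect it. Its *cone* for action $b$ is the set of ancestors of the atoms in $pre(b)$. A cone has at most $kc$ atoms. Two states that agree on a cone still agree on it after any common sequence of updates.

We collect records $(a,b,x,x')$. A record *rejects* a hypothesis if the hypothesis's successor of $x$ under $a$ agrees with $x'$ on its cone for $b$. We will ensure that the true model is never rejected. When all surviving hypotheses are equivalent, return one.

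Otherwise, take a shortest plan $a_1\cdots a_h$ and a state $x_0$ on which two survivors disagree. Both execute the first $h-1$ steps. No pair of states repeats along these steps, so $h\le4^n$. Run the plan on the agent, and choose a survivor $\theta$ among the two that mispredicts the executed length. Let $x_0,\dots,x_{h-1}$ be its trajectory.

Let $e_i$ be the index of the step at which the agent fails when it runs $a_{i+1}\cdots a_h$ from $x_i$, or $h+1$ if it succeeds. Preconditions are known, so $e_{h-1}$ is the prediction of $\theta$. Hence $e_0\ne e_{h-1}$. Binary search finds $i$ with $e_{i-1}\ne e_i$ using at most $2n$ further queries.

The agent can execute $a_i$ from $x_{i-1}$. Call the result $x^*$, and let $j=\min(e_{i-1},e_i)$. The runs from $x^*$ and from $x_i$ both reach step $j$, and exactly one passes it. So $x^*$ and $x_i$ differ on the true cone of $a_j$. The record $(a_i,a_j,x_{i-1},x_i)$ therefore rejects $\theta$ but not the true model.

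Label this round by $(a_i,a_j,K,x_{i-1}|_K,x_i|_K)$, where $K$ is the cone of $a_j$ in $\theta$. No label repeats, because a later hypothesis with the same label would already have been rejected by this record. There are at most $m^24^{kc}$ labels if $G$ is known. Otherwise there are at most $(n+1)^{kc}$ times as many. Each round uses at most $2n+1$ queries.

(b) Choose $c'$ atoms that form a tree in $G$ directed toward a root $p$. Order its edges so that all edges into an atom precede the edge out of it. Use $c'+1$ other atoms as $y,z_1,\dots,z_{c'}$. The actions are as follows.

- Action $a$ requires and deletes $y$. It makes $z_1$ true and the other $z_i$ false.
- The action for the $i$-th edge $u\to v$ requires $z_i$, replaces it by $z_{i+1}$, and sets $v:=v\wedge u$.
- Action $b$ requires $z_{c'}$ and $p$, and has no effects.

In the base agent, $a$ also deletes $p$. For each subset $S$ of the tree atoms, alternative $S$ instead has $a$ negate the atoms of $S$. Readings are constant, and the all-true state is a witness for every action.

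A run executes $a$ at most once, and the state before it does not depend on $S$. After $a$, only the applicability of $b$ can differ among the agents. In the base, $b$ then fails. In alternative $S$, it succeeds exactly when all edge actions have been executed since $a$ and $S$ is the set of tree atoms that were false just before $a$. Lemma 4 applies with $2^{c'}$ alternatives. ∎

### A.4 Stochastic Effects

Preconditions are again learned with $mn$ queries. Write $V_\theta$ for success probabilities in a model $\theta$ with these preconditions, and $w_{\le j}$ for the first $j$ steps of $w$. Assume $\varepsilon<1$. By independence,

$$V(x,w)=\prod_p v_p(x_p,w),$$

where $v_p(x_p,w)$ is the probability that the Markov chain of variable $p$ meets every precondition that $w$ places on $p$. Appending an action $b$ to $w$ changes only the factors of variables in $pre(b)$, and cannot increase them.

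**Lemma 5.** For a plan $w$ of length $h\le H$ and $0<\xi<1$, $\mathrm{poly}(n,q^k,H,1/\xi,\log(1/\delta'))$ queries produce a function $\hat V_w$ such that, with probability at least $1-\delta'$, $|\hat V_w(y)-V(y,w)|\le\xi$ for all states $y$.

*Proof.* Let $\eta=\xi^3/(20(n+1)H)$. We estimate at most $Hq^k+nq$ success probabilities by repeated runs. By Hoeffding's inequality, polynomially many runs make all estimates accurate to $\eta$ with the required probability.

*Finding a nearly best start state.* Let $M_j=\max_xV(x,w_{\le j})$, and choose $x^0$ arbitrarily. Let $K$ be the variables in the precondition of step $j$. Among the states that agree with $x^{j-1}$ outside $K$, let $x^j$ maximize the estimate of $V(\cdot,w_{\le j})$. We claim that

$$V(x^j,w_{\le j})\ge M_j-2j\eta.$$

This holds for $j=0$. For $i\in\{j-1,j\}$, write $V(x,w_{\le i})=U(x)\phi_i(x_K)$, where $U$ depends only on variables outside $K$. By induction,

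$$\big(\max U-U(x^{j-1})\big)\max\phi_{j-1}\le2(j-1)\eta.$$

Since $\phi_j\le\phi_{j-1}$, the same inequality holds with $\phi_j$. So the best state considered is within $2(j-1)\eta$ of $M_j$. Choosing by estimates loses at most $2\eta$ more, which proves the claim.

*Extrapolating.* Put $x=x^h$ and $f=V(\cdot,w)$. Obtain estimates $\hat f$ at $x$ and at every state $x[p{:=}v]$ that differs from it in one variable. If $\hat f(x)<\xi/2$, return the zero function. This is valid because $M_h\le\xi/2+(2H+1)\eta\le\xi$.

Otherwise $f(x)\ge\xi/4$, and we return

$$\hat V_w(y)=\hat f(x)\prod_p\frac{\hat f(x[p{:=}y_p])}{\hat f(x)}.$$

Let $\beta_p=f(x[p{:=}y_p])/f(x)$ and $\zeta=10\eta/\xi^2$. Each estimated ratio differs from $\beta_p$ by at most $2\eta/\xi+8\eta/\xi^2\le\zeta$. Also $|\hat f(x)/f(x)-1|\le\zeta$.

For every set $S$ of variables, $f(x)\prod_{p\in S}\beta_p$ is a value of the product function $f$, so it lies in $[0,1]$. For the full set it equals $f(y)$. Expanding the product therefore gives

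$$|\hat V_w(y)-f(y)|\le(1+\zeta)^{n+1}-1\le2(n+1)\zeta\le\xi.\qquad∎$$

The next lemma is the usual determinant argument (see Dani, Hayes, and Kakade 2008).

**Lemma 6.** Let $0<\kappa\le1$ and $T=\lceil4d\log_2(4d/\kappa)\rceil$. There are no vectors $z_1,\dots,z_T\in[-1,1]^d$ and $u_1,\dots,u_T$ of Euclidean norm at most $1$ such that $|\langle z_l,u_l\rangle|>\kappa$ for all $l$ and $|\langle z_i,u_l\rangle|\le\kappa/(2\sqrt T)$ for all $i<l$.

*Proof.* Suppose there are, and let $\Sigma_l=(\kappa^2/2)I+\sum_{i<l}z_iz_i^\top$. Then $u_l^\top\Sigma_lu_l<\kappa^2$, so Cauchy–Schwarz gives $z_l^\top\Sigma_l^{-1}z_l>1$. Hence $\det\Sigma_{l+1}>2\det\Sigma_l$. Bounding the last determinant by its trace gives $2^{T/d}\le1+2T/\kappa^2$.

Put $X=4d/\kappa\ge4$. The left side is at least $X^4$. Since $T\le5dX/2$, the right side is less than $X^3$. This is a contradiction. ∎

**Proof of Theorem 5.** Set $d=q^k$, $\gamma=\varepsilon/(2H)$, and $\kappa=\gamma^3/(2H)$. Take $T$ from Lemma 6, and let $\xi=\gamma\kappa/(64\sqrt T)$ and $R=m^2q^kT$.

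To *survey* a plan is to apply Lemma 5 to it with $\delta'=\delta/(RH^2)$. A model $\theta$ is *consistent* if $|V_\theta(y,w)-\hat V_w(y)|\le\xi$ for all $y$ and all surveys made so far. While two consistent models differ by more than $\varepsilon$ on some $(s,\pi)$ with $|\pi|\le H$, survey every contiguous subplan of $\pi$. Stop after at most $R$ rounds and return a consistent model. These steps are effective, since they involve finitely many polynomial inequalities over the reals.

The query count is polynomial. With probability at least $1-\delta$ all surveys are accurate, and we assume this from now on. The true model is then always consistent, so it suffices to show that fewer than $R$ rounds occur.

*Step 1: isolate one transition.* In any round, one of the two models, say $\theta$, satisfies $|V_\theta(s,\pi)-V(s,\pi)|>\varepsilon/2$. For a model $\vartheta$, define

$$W_\vartheta(x,a,w)=\mathbb E_{y\sim\vartheta(x,a)}V(y,w).$$

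This takes one step in $\vartheta$ and the remaining steps in the agent.

Let $G_i$ be the success probability when the first $i$ steps of $\pi$ follow $\theta$ and the rest follow the agent. Then $G_0=V(s,\pi)$ and $G_{|\pi|}=V_\theta(s,\pi)$, so some consecutive difference exceeds $\gamma$ in absolute value. That difference is an average over the state reached before the step, and states violating its precondition contribute zero. Hence there are a suffix $aw$ of $\pi$ and a state $x$ satisfying $pre(a)$ with

$$|W_\theta(x,a,w)-V(x,aw)|>\gamma.$$

*Step 2: isolate one precondition.* Let $A_j=W_\theta(x,a,w_{\le j})$ and $D_j=V(x,aw_{\le j})$. Both sequences start at $1$ and are nonincreasing. We claim that some $j$ satisfies

$$D_{j-1}>\gamma/2\qquad\text{and}\qquad|A_jD_{j-1}-A_{j-1}D_j|>\kappa.$$

Suppose first that $D_{|w|}>A_{|w|}+\gamma$. Then every $D_j$ exceeds $\gamma$, and $A_j/D_j$ goes from $1$ to below $1-\gamma$. It drops by more than $\gamma/H$ at some $j$. Multiplying by $D_jD_{j-1}$ proves the claim.

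Otherwise $A_{|w|}>D_{|w|}+\gamma$, and every $A_j$ exceeds $\gamma$. Let $J$ be least with $A_J-D_J>\gamma/2$. Then $D_i>\gamma/2$ for $i<J$, and $D_j/A_j$ drops by more than $\gamma/(2H)$ at some $j\le J$. Multiplying by $A_jA_{j-1}$ proves the claim.

*Step 3: linearize.* Let $b$ be step $j$ of $w$, and let $K$ be the variables of $pre(b)$. Call $(a,b,x_K)$ the *type* of the round. Let $u(\vartheta)$ be the distribution of $y_K$ for $y\sim\vartheta(x,a)$, viewed as a vector in $\mathbb R^d$ and padded with zeros if necessary. It depends only on $\vartheta$ and the type, and has norm at most $1$.

For $i\in\{j-1,j\}$, put $\phi_i(y_K)=\prod_{p\in K}v_p(y_p,w_{\le i})$. Independence gives

$$W_\vartheta(x,a,w_{\le i})=U(\vartheta)\,\langle\phi_i,u(\vartheta)\rangle,$$

where $U(\vartheta)\in[0,1]$ collects the variables outside $K$ and is the same for both values of $i$. Let $z=D_{j-1}\phi_j-D_j\phi_{j-1}\in[-1,1]^d$. Then

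$$W_\vartheta(x,a,w_{\le j})D_{j-1}-W_\vartheta(x,a,w_{\le j-1})D_j=U(\vartheta)\langle z,u(\vartheta)\rangle.\tag{1}$$

By Step 2, $|\langle z,u(\theta)\rangle|>\kappa$.

Now let $\vartheta$ be consistent in a later round. For $i\in\{j-1,j\}$, it is within $2\xi$ of the agent on both $w_{\le i}$ and $aw_{\le i}$, from every state. Since $V_\vartheta(x,aw_{\le i})=\mathbb E_{y\sim\vartheta(x,a)}V_\vartheta(y,w_{\le i})$, we obtain

$$|W_\vartheta(x,a,w_{\le i})-D_i|\le4\xi.$$

The left side of (1) is thus at most $8\xi$ in absolute value. Also $U(\vartheta)\ge W_\vartheta(x,a,w_{\le j-1})\ge\gamma/2-4\xi\ge\gamma/4$. Therefore

$$|\langle z,u(\vartheta)\rangle|\le32\xi/\gamma=\kappa/(2\sqrt T).$$

By Lemma 6, each type occurs in fewer than $T$ rounds. There are at most $m^2q^k$ types, so fewer than $R$ rounds occur. ∎

**Proof of Corollary 1.** Draw $M=\lceil H^2\ln(2m6^n/\delta)/(2\varepsilon^2)\rceil$ random strings for each action. Consider the probability that a given action, applied to a given state, produces a state satisfying a given conjunction. There are at most $m6^n$ such probabilities. By Hoeffding's inequality, with probability at least $1-\delta$ the sampled strings estimate all of them to within $\varepsilon/H$.

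By Lemma 2, $V(\cdot,w)$ is an average of functions that are either zero or indicators of conjunctions. Replace the true effect distributions by the sampled ones, one step at a time from the start of the plan. Each replacement changes the success probability by at most $\varepsilon/H$, so the total change is at most $\varepsilon$.

Each pair of an action and a sampled string is a deterministic STRIPS action. Theorem 1 learns these $mM$ actions up to $H$-equivalence with at most $3mMn+(mM)^22^k$ queries. For a given $(s,\pi)$, predict the fraction of assignments of sampled strings to steps that the cautious model accepts. This is exactly the success probability under the sampled distributions. ∎
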